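# When quantile combination is rate-adaptive: location-scale trend models with arbitrary stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent errors, combining quantile levels improves quantile regression by a constant factor under standard conditions. With dependent errors it can improve the rate of convergence, but the right weights depend on the unknown dependence. We determine when the best rate can be attained without knowing them. We consider the linear location-scale model with a fixed number of covariates that are functions of rescaled time, and with scale coefficients in a known compact set. One estimator attains the rate of the best combinations of sample quantiles at rational levels, for every strictly stationary error process, if and only if the covariates divided by any permitted scale function span no nonconstant exponential polynomial. No mixing, moment or density assumption is needed. For a straight-line trend, the condition means that homoscedasticity is excluded. When it holds, we also obtain confidence sets with finite-sample coverage that shrink at the same rate. When it fails, every estimator can be arbitrarily slow although fixed combinations are root-$n$ consistent. Under the condition, the location and scale coefficients are estimated at the root-$n$ rate for several classes of long-memory errors. The results concern rates rather than constants, and a specified quantile carries the additional one-dimensional error of a sample quantile.

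**Keywords:** Quantile regression, heteroscedasticity, adaptive estimation, stationary process, long memory

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) fits one level at a time. In a location-scale model all levels share two coefficient vectors, so each level is informative about the others. Two questions follow: how much can be gained by combining levels, and can the gain be obtained from the data alone?

For independent errors these questions have been studied by combining loss functions (Zou and Yuan, 2008) and by combining estimators (Portnoy and Koenker, 1989; Koenker and Zhao, 1994; Zhao and Xiao, 2014; Xu and Zhao, 2022). Kim and Jung (n.d.) adapt the second approach to a specified quantile under heteroscedasticity, and they propose autocorrelated data as a direction for further work. Their weights minimize an estimated asymptotic variance. Under general dependence there may be no such variance, and different weights may give different rates.

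Earlier work on strongly dependent errors is mainly of two kinds. The first specifies the dependence. For functions of a long-memory Gaussian process, regression quantiles converge more slowly than $n^{-1/2}$ (Koul and Mukherjee, 1994). With normal errors, the choice of score has no first-order effect (Beran, 1991), and efficient estimators remain slow (Dahlhaus, 1995). With other marginal distributions the score matters (Betken and Wendler, 2022), but exact cancellation of the leading long-memory term is destroyed by small perturbations (Bai and Taqqu, 2018). The second kind seeks valid tests without a model for the dependence. Pötscher and Preinerstorfer (2018) give design conditions for size control over all stationary Gaussian errors. The shift tests of Harris (2020) and Yuan and Shou (2024) test independence of two series under stationarity alone. These results do not provide an estimator that attains the best available rate when the dependence is unknown.

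We construct such an estimator and characterize the designs for which one exists. The covariates are functions of rescaled time, their number is fixed, and the scale coefficients lie in a known compact set. The paper has three main components.

- **Adaptation to every stationary error process**: Under a design condition, one estimator of the location and scale coefficients attains the rate of the best quantile combinations at rational levels. The associated confidence sets are valid for every sample size (Theorem 4).
- **Necessity of the design condition**: Without the condition, no estimator has any guaranteed rate, even for errors that admit root-$n$ consistent combinations (Theorem 5). For a straight-line trend, adaptation is possible exactly when the parameter set excludes homoscedasticity.
- **Root-$n$ estimation under long memory**: Under the design condition, the same estimator is root-$n$ consistent when the memory has finite rank, decays polynomially and does not act as a change of location or scale (Theorem 6). Examples include normal regime-switching errors and Gaussian-copula errors with $t$ or gamma marginals.

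Section 2 gives the model and the benchmark. Section 3 defines the estimator and proves the characterization. Section 4 treats long memory, and Section 5 discusses limitations.

## 2 Overview of quantile combination under dependent errors

We observe

$$y_i=x(i/n)^\top\beta+\{x(i/n)^\top\gamma\}\,\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x:[0,1]\to\mathbb R^p$ is known and $p\ge2$. Let $F$ and $\xi(\tau)$ be the distribution function and the $\tau$-th quantile of $\epsilon_i$. The quantile regression coefficient is $\beta_\tau=\beta+\gamma\xi(\tau)$.

The location and scale of the errors are unrestricted. We may therefore normalize $\bar x^\top\beta=0$ and $\bar x^\top\gamma=1$, where $\bar x=\int_0^1x(t)\,dt$. Write

$$V=\{b\in\mathbb R^p:\bar x^\top b=0\},\qquad z_\gamma(t)=\frac{x(t)}{x(t)^\top\gamma}.$$

For $\theta=(\beta,\gamma)$, put $\|\theta\|=\|\beta\|+\|\gamma\|$, with Euclidean norms on the right. An *exponential polynomial* is a finite linear combination of functions $t^je^{at}\cos(\omega t+c)$ with integers $j\ge0$. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients. We use the following conditions.

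(A1) The function $x$ is left-continuous with right limits, and its components are linearly independent in $L^2(0,1)$. The vector $\gamma$ lies in a known compact set $\Gamma\subset\{\gamma:\bar x^\top\gamma=1\}$, and $\inf_{t,\gamma\in\Gamma}x(t)^\top\gamma>0$.

(A2) The sequence $(\epsilon_i)$ is strictly stationary.

(A3) There are no $\gamma\in\Gamma$ and $b\in V\setminus\{0\}$ such that $z_\gamma^\top b$ equals an exponential polynomial almost everywhere on $(0,1)$.

Assumption (A2) is the only restriction on the errors. Since $z_\gamma^\top\gamma=1$, (A3) says that constants are the only exponential polynomials spanned by $z_\gamma$. It always holds for piecewise constant covariates, such as intervention indicators.

For $x(t)=(1,t,\dots,t^{p-1})^\top$, (A3) holds exactly when every permitted scale function $h=x^\top\gamma$ has degree $p-1$. Indeed, a rational function is an exponential polynomial only if it is a polynomial. If $h$ has full degree, $x^\top b/h$ is a polynomial only when it is constant. If $h$ has lower degree, $z_\gamma$ spans $t\,h(t)/h(t)=t$.

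Let $q_\tau(u)$ denote the $\lceil N\tau\rceil$-th smallest entry of $u\in\mathbb R^N$. Kim and Jung combine weighted quantile regression estimators with weights satisfying $\sum_kw_k=1$ and $\sum_kw_k\xi(\tau_k)=\xi(\tau)$. For independent errors and fixed weights, their asymptotic covariance is a design matrix multiplied by the asymptotic variance of

$$\sum_{k=1}^Kw_k\,q_{\tau_k}(\epsilon_1,\dots,\epsilon_n).\tag{2}$$

We take the accuracy of this one-sample statistic as the benchmark, because it is meaningful under any dependence.

We also allow the weights to depend on the shape of the sample. For $K\ge2$, rational levels $0<\tau_1<\dots<\tau_K<1$ and nonnegative integers $j_1,\dots,j_K$, consider

$$q_{\tau_1}+(q_{\tau_K}-q_{\tau_1})\prod_{k=1}^Ks_k^{j_k},\qquad s_k=\frac{q_{\tau_k}-q_{\tau_1}}{q_{\tau_K}-q_{\tau_1}}.\tag{3}$$

Its value is $q_{\tau_1}$ when the denominator vanishes. Taking the product to be $s_k$ gives $q_{\tau_k}$ itself. Enumerate the statistics (3) as $T_1,T_2,\dots$. A *combination* is a finite sum $T=\sum_kw_kT_k$ with real weights that sum to one. This includes (2) at any rational levels.

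Every combination has the form $\Lambda(q_{\tau_1},\dots,q_{\tau_K})$, where $\Lambda(a\mathbf 1+bq)=a+b\Lambda(q)$ for $b>0$. The function $\Lambda$ is Lipschitz on the convex cone of ordered vectors, because the partial derivatives of (3) are polynomials in the $s_k\in[0,1]$.

We say that the errors have *combination rate* $a_n$ if there are combinations $T,T'$ and constants $v\ne v'$ such that

$$T(\epsilon_1,\dots,\epsilon_n)=v+O_p(a_n),\qquad T'(\epsilon_1,\dots,\epsilon_n)=v'+O_p(a_n).\tag{4}$$

Here $a_n>0$ is required to satisfy $a_{\lfloor n/M\rfloor}=O(a_n)$ for each fixed $M$, as any regularly varying sequence does. Affine combinations of $T$ and $T'$ can have any limit. Thus (4) means that an oracle who knows the law of the errors can choose levels and weights that reach any target $\xi(\tau)$ at rate $a_n$.

## 3 Combining quantiles under arbitrary stationary errors

### 3.1 Definition

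Suppose that residuals are computed at a wrong parameter value. A good combination of their local quantiles then traces a curve in the span of $z_\gamma$. At the true value, the local quantiles form a stationary sequence. We first show that such a sequence is unlikely to trace that kind of curve, even when the weights are chosen after seeing the data.

For matrices $X\in\mathbb R^{L\times p}$ and $Z\in\mathbb R^{L\times K}$, define

$$D(X,Z)=\min\{\|Xb-Zw\|:\ b\in V,\ \|b\|=1,\ w\in\mathbb R^K\}.$$

**Lemma 1.** *Let $X$ be fixed, and let $X^1,\dots,X^R$ be submatrices that each consist of $L'$ consecutive rows. Suppose that, for some $\sigma>0$,*

$$\Big\|\sum_{r=1}^RX^rb_r\Big\|^2\ge\sigma^2\sum_{r=1}^R\|b_r\|^2\qquad\text{for all }b_1,\dots,b_R\in V.\tag{5}$$

*If the rows of $Z$ are consecutive terms of a strictly stationary sequence in $\mathbb R^K$, then*

$$\mathbb P\{D(X,Z)<\sigma/\sqrt2\}\le2K/R.$$

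*Proof.* Let $Z^r$ consist of the rows of $Z$ that correspond to $X^r$, and let $Z^0$ consist of its first $L'$ rows. Deleting rows cannot increase $D$, and $Z^r$ has the same law as $Z^0$. The probability in question is therefore at most $\mathbb P(E_r)$ for every $r$, where

$$E_r=\{D(X^r,Z^0)<\sigma/\sqrt2\}.$$

Suppose that $N\ge K$ of these events occur. For each of them choose a minimizing unit vector $b_r$, and form the matrix with columns $X^rb_r$. By (5), all $N$ of its singular values are at least $\sigma$. Its squared Frobenius distance from any matrix of rank at most $K$ is thus at least $(N-K)\sigma^2$.

Each column lies within $\sigma/\sqrt2$ of the column space of $Z^0$. Hence $(N-K)\sigma^2\le N\sigma^2/2$, so $N\le2K$. It follows that $\sum_r\mathbb P(E_r)\le2K$. $\square$

Averaging over shifts is the idea behind the tests of Harris (2020) and Yuan and Shou (2024). The rank argument makes the bound simultaneous in the weights.

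Let $X_L(\gamma)$ be the $L\times p$ matrix whose $l$-th row is $L\int_{(l-1)/L}^{l/L}z_\gamma(t)^\top dt$. The next lemma verifies (5) for this matrix. It builds on the classical fact that finite-dimensional translation-invariant function spaces consist of exponential polynomials (Anselone and Korevaar, 1964). Here the linear combination may change with the shift, so a further argument is needed.

**Lemma 2.** *Suppose (A1) and (A3) hold. For every $R$ there are $L$ and $\sigma>0$ such that, for each $\gamma\in\Gamma$, the matrix $X_L(\gamma)$ has $R$ submatrices of consecutive rows satisfying (5).*

*Proof.* Fix $\gamma$ and write $z=z_\gamma$. Consider the subspace of those $b\in V$ for which $z^\top b$ is almost everywhere an exponential polynomial on $(2\eta,1-2\eta)$. These subspaces decrease as $\eta\downarrow0$. Their intersection is $\{0\}$ by (A3) and analyticity. Since $V$ has finite dimension, the subspace is already $\{0\}$ for some rational $\eta\in(0,1/4)$, which we fix.

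We claim that for every finite-dimensional $W\subset L^2(0,1-\eta)$ there is $s\in[0,\eta]$ such that

$$z(s+\cdot)^\top b\notin W\qquad\text{for all }b\in V\setminus\{0\}.\tag{6}$$

Suppose not, and put $k=\dim W$. Let $\psi$ be a smooth probability density with compact support in $(0,\eta)$, and define $z_\psi(t)=\int z(t+u)\psi(u)\,du$. Smoothing the elements of $W$ in the same way gives a space $W_\psi$ of functions on $[0,1-2\eta]$, of dimension at most $k$. For every $s\in[0,\eta]$, the linear map

$$b\longmapsto z_\psi(s+\cdot)^\top b\pmod{W_\psi}$$

has a nontrivial kernel in $V$. Its Gram matrix is smooth in $s$ and has constant rank on some open interval. On a possibly smaller interval, we can therefore choose a smooth nonzero vector $b(s)$ in the kernel. Let $E$ be the span of these vectors. It contains all derivatives of $b(s)$.

The curve $\Psi(s)=z_\psi(s+\cdot)^\top b(s)$ and all its derivatives lie in $W_\psi$. Hence, for each $s$, some $\Psi^{(j)}(s)$ with $j\le k$ is a linear combination of lower derivatives. By the Leibniz rule,

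$$(z_\psi^{(j)})^\top b(s)\in\operatorname{span}\{(z_\psi^{(i)})^\top b:\ b\in E,\ i<j\}$$

as functions on $[\eta,1-2\eta]$. Differentiate this relation $k+1-j$ times in $t$. Because the vectors $b(s)$ span $E$, we find that

$$\operatorname{span}\{(z_\psi^{(i)})^\top b:\ b\in E,\ i\le k\}$$

is closed under differentiation on that interval. Its dimension is at most $p(k+1)$. The Cayley–Hamilton theorem gives a unit vector $b_\psi\in V$ and a nonzero polynomial $P_\psi$, of degree at most $p(k+1)$, such that $P_\psi(d/dt)\,z_\psi^\top b_\psi=0$ there.

Normalize the coefficient vector of $P_\psi$ to length one, and let the support of $\psi$ shrink to zero. Along a subsequence, $b_\psi\to b\ne0$ and $P_\psi\to P\ne0$. Then $P(d/dt)\,z^\top b=0$ in the sense of distributions on $(\eta,1-2\eta)$. Thus $z^\top b$ is almost everywhere an exponential polynomial on that interval. This contradicts the choice of $\eta$ and proves the claim.

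Translation is continuous in $L^2$, so the set of $s$ satisfying (6) is relatively open and contains a rational number. Apply the claim $R$ times, each time taking $W$ to be the span of the functions already obtained. This gives rational shifts $s_1,\dots,s_R$ and $\sigma_0>0$ such that

$$\Big\|\sum_rz_\gamma(s_r+\cdot)^\top b_r\Big\|_{L^2(0,1-\eta)}^2\ge\sigma_0^2\sum_r\|b_r\|^2\qquad\text{for all }b_r\in V.$$

After reducing $\sigma_0$, the inequality holds in a neighborhood of $\gamma$. By compactness, finitely many choices of $(\eta,s_1,\dots,s_R)$ cover $\Gamma$, with a common $\sigma_0$.

Take $L$ to be a multiple of all their denominators. Averaging over intervals of length $1/L$ converges to the identity in $L^2$, uniformly on the compact set $\{z_\gamma^\top b:\gamma\in\Gamma,\|b\|\le1\}$. For large $L$, (5) therefore holds with $\sigma=\sigma_0\sqrt L/2$. $\square$

We now define a sequence of tests. For $m\ge1$, take $L_m$ and $\sigma_m$ from Lemma 2 with $R=(m+1)2^{m+1}$, and put $\kappa_m=\sigma_m/\sqrt2$. For an integer $M$, let

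$$o_j=\sup\big\{\|z_\gamma(t)-z_\gamma(t')\|:\ \gamma\in\Gamma,\ t,t'\in[(j-2)/M,\,j/M]\cap[0,1]\big\}.$$

By (A1), $x$ is a uniform limit of step functions, and $\|z_\gamma(t)-z_\gamma(t')\|\le C\|x(t)-x(t')\|$. Hence $M^{-1}\sum_{j\le M}o_j\to0$. Choose a multiple $M_m\ge m$ of $L_m$ such that

$$\frac{L_m}{M_m}\sum_{j=1}^{M_m}o_j\le\frac{\kappa_m}{m}.\tag{7}$$

These constants depend only on $x$ and $\Gamma$.

Test $m$ is used when $n\ge M_m^2$. Divide the first $M_m\lfloor n/M_m\rfloor$ indices into $M_m$ consecutive *cells* of equal size, and group the cells into $L_m$ consecutive *blocks* of equal size. For a candidate $\theta'=(\beta',\gamma')\in V\times\Gamma$, compute the residuals

$$r_i(\theta')=\frac{y_i-x(i/n)^\top\beta'}{x(i/n)^\top\gamma'}.$$

Evaluate $T_1,\dots,T_m$ on the residuals of each cell, and average the results within each block. Together with a column of ones, these averages form an $L_m\times(m+1)$ matrix $Z_m(\theta')$. The candidate *passes test $m$* if

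$$D\{X_{L_m}(\gamma'),Z_m(\theta')\}\ge\kappa_m.\tag{8}$$

For $k\ge1$, let $\mathcal C_k$ be the set of candidates that pass every test $m>k$ in use. These sets increase with $k$ and eventually equal $V\times\Gamma$. Let $\hat\theta=(\hat\beta,\hat\gamma)$ be any point of the first nonempty $\mathcal C_k$. The conditions are jointly Borel in the data and the candidate, so a universally measurable choice exists. Finally, put

$$\hat\beta_\tau=\hat\beta+\hat\gamma\,q_\tau\{r_1(\hat\theta),\dots,r_n(\hat\theta)\}.$$

The fitted curves $x^\top\hat\beta_\tau$ do not cross, because $x^\top\hat\gamma>0$.

### 3.2 Coverage and rate of convergence

Condition (8) examines all weights at once. We may therefore analyze it with the weights of an oracle. The resulting bound is deterministic.

**Lemma 3.** *Suppose (A1) and (A3) hold and $n\ge M_m^2$. Let $T=\Lambda(q_{\tau_1},\dots,q_{\tau_K})$ be a combination of $T_1,\dots,T_m$, where $\Lambda$ has Lipschitz constant $A$ in the maximum norm. Fix $v\in\mathbb R$, and let $e_j$ be the value of $T-v$ on the errors of cell $j$. Suppose that in every cell the $K$ sample quantiles of the errors lie in $[-B,B]$, where $B\ge1$. Then every $\theta'$ that passes test $m$ satisfies*

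$$\|(\beta-\beta')+v(\gamma-\gamma')\|\le C_m\max_j|e_j|+\frac{AB}{m}\|\theta-\theta'\|,\tag{9}$$

*where $C_m$ depends only on $m$, $x$ and $\Gamma$.*

*Proof.* For any real $a_i,u_i$ and any $b_i>0$,

$$\min_i\{a_i+b_iq_\tau(u)\}\le q_\tau\{(a_i+b_iu_i)_i\}\le\max_i\{a_i+b_iq_\tau(u)\}.\tag{10}$$

Indeed, every entry with $u_i\le q_\tau(u)$ is mapped to at most the upper bound. Every entry with $u_i\ge q_\tau(u)$ is mapped to at least the lower bound.

Write $M=M_m$, $L=L_m$, $z=z_{\gamma'}$, $\Delta_\beta=\beta-\beta'$ and $\Delta_\gamma=\gamma-\gamma'$. By (1),

$$r_i(\theta')=z(i/n)^\top\Delta_\beta+\{1+z(i/n)^\top\Delta_\gamma\}\epsilon_i,$$

and $1+z^\top\Delta_\gamma=z^\top\gamma>0$. Put $\bar z_j=M\int_{(j-1)/M}^{j/M}z(t)\,dt$. Since $n\ge M^2$, an index $i$ in cell $j$ has $i/n\in[(j-2)/M,j/M]$. Thus $\|z(i/n)-\bar z_j\|\le o_j$.

Let $q$ be one of the $K$ error quantiles in cell $j$. By (10), the corresponding residual quantile is within $o_jB\|\theta-\theta'\|$ of $\bar z_j^\top\Delta_\beta+(\bar z_j^\top\gamma)q$. By equivariance and the Lipschitz property, the value of $T$ on the residuals of cell $j$ is

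$$v+\bar z_j^\top(\Delta_\beta+v\Delta_\gamma)+(\bar z_j^\top\gamma)e_j+\rho_j,\qquad|\rho_j|\le ABo_j\|\theta-\theta'\|.$$

Average these identities within blocks. The vector of block averages of $T-v$ lies in the column space of $Z_m(\theta')$. Its distance from $X_L(\gamma')(\Delta_\beta+v\Delta_\gamma)$ is at most

$$CL\max_j|e_j|+AB\|\theta-\theta'\|\,\frac LM\sum_jo_j,$$

where we bounded the Euclidean norm by the sum of absolute values. Since $\Delta_\beta+v\Delta_\gamma\in V$, (8) shows that the same distance is at least $\kappa_m\|\Delta_\beta+v\Delta_\gamma\|$. Dividing by $\kappa_m$ and using (7) gives (9). $\square$

**Theorem 4.** *Suppose (A1)–(A3) hold.*

*(i) For every $n$ and $k$, $\mathbb P(\theta\in\mathcal C_k)\ge1-2^{-k}$.*

*(ii) If the errors have combination rate $a_n$, then for every fixed $k$,*

$$\sup_{\theta'\in\mathcal C_k}\|\theta'-\theta\|=O_p(a_n)\qquad\text{and}\qquad\|\hat\theta-\theta\|=O_p(a_n),$$

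*where the supremum over an empty set is zero.*

*(iii) In the same case, uniformly for $\tau$ in compact subsets of $(0,1)$,*

$$\hat\beta_\tau-\beta_\tau=\gamma\{q_\tau(\epsilon_1,\dots,\epsilon_n)-\xi(\tau)\}+O_p(a_n).$$

*Proof.* (i) At the true parameter the residuals are the errors. The rows of $Z_m(\theta)$ are the same function of consecutive stretches of equal length, so they form a stationary sequence. By Lemma 1 with $K=m+1$, test $m$ rejects $\theta$ with probability at most $2^{-m}$. Summing over $m>k$ gives the claim.

(ii) Take $T,T',v,v'$ from (4). Let $A$ bound both Lipschitz constants, and let $[\tau_*,1-\tau_*]$ contain all the levels used, with $\tau_*>0$. Since $v\ne v'$, there is $c_0$ such that

$$\|\theta-\theta'\|\le c_0\max_{u\in\{v,v'\}}\|(\beta-\beta')+u(\gamma-\gamma')\|.$$

Fix $\delta>0$, and choose $B\ge1$ with $\mathbb P(|\epsilon_1|>B)\le\delta\tau_*$. By Birkhoff's theorem, $n^{-1}\sum_{i\le n}\mathbb I(|\epsilon_i|>B)$ converges almost surely to a random limit whose mean is at most $\delta\tau_*$. This limit is below $\tau_*$ with probability at least $1-\delta$. For any fixed number of cells, the proportion within each cell has the same limit. Hence the probability that all relevant cell quantiles lie in $[-B,B]$ has lower limit at least $1-\delta$. Note that $B$ does not depend on the number of cells.

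Now fix $m>k$ such that $m\ge2c_0AB$ and both combinations involve only $T_1,\dots,T_m$. On the preceding event, apply Lemma 3 to $T$ and $T'$, and absorb the last term of (9). This gives

$$\sup_{\theta'\in\mathcal C_k}\|\theta'-\theta\|\le2c_0C_m\max_{j\le M_m}\max(|e_j|,|e_j'|),$$

where $e_j'$ is defined from $T'-v'$. By stationarity and (4), each $e_j$ and $e_j'$ is $O_p(a_{\lfloor n/M_m\rfloor})=O_p(a_n)$. Their number is fixed and $\delta$ is arbitrary, so the first assertion follows.

If $\theta\in\mathcal C_k$, then $\mathcal C_k$ is nonempty and contains $\hat\theta$. The second assertion now follows from (i) by taking $k$ large.

(iii) Write $q=q_\tau(\epsilon_1,\dots,\epsilon_n)$. Applying (10) to the whole sample gives

$$\big|q_\tau\{r_1(\hat\theta),\dots,r_n(\hat\theta)\}-q\big|\le C(1+|q|)\|\hat\theta-\theta\|.$$

The same bound, with another constant, holds for $\|\hat\beta_\tau-\beta-\gamma q\|$. The argument in (ii) shows that $q=O_p(1)$ uniformly over the stated levels. $\square$

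The estimator uses neither $a_n$ nor the levels and weights that achieve it. Part (ii) thus holds for every combination rate of the error process.

The first term in (iii) is the error of the sample quantile that one would compute if $\beta$ and $\gamma$ were known. Estimating the constraint $\sum_kw_k\xi(\tau_k)=\xi(\tau)$ does not remove it. With an intercept only, the plug-in estimator of Kim and Jung reduces identically to the sample quantile. The oracle variance in their Theorem 3(ii) therefore does not hold in general, and we do not use that result.

### 3.3 Necessity of the design condition

When (A3) fails, finitely many stationary factors can reproduce part of the trend exactly. Their effect on the errors can then be removed by fixed weights, but those weights cannot be learned accurately enough.

**Theorem 5.** *Suppose (A1) holds and (A3) fails at some $\gamma\in\Gamma$. Let $\tilde\beta_n$ be any sequence of estimators, which may use $\gamma$, and let $c_n>0$ tend to zero. There are $\beta\in V$ and a bounded, stationary, ergodic error process with the following properties.*

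*(i) The errors have combination rate $n^{-1/2}$, attained by linear combinations of the form (2).*

*(ii) $\limsup_{n\to\infty}\mathbb P(\|\tilde\beta_n-\beta\|>c_n)=1$.*

*Proof.* Choose a unit vector $b_0\in V$ such that $z_\gamma^\top b_0$ equals an exponential polynomial $\phi$ almost everywhere. By (A1), $\phi\ne0$ and equality holds throughout $(0,1]$. Let the components of $g=(g_1,\dots,g_d)^\top$ be a basis of the span of the translates of $\phi$. There is a continuous function $u:\mathbb R\to\mathbb R^d$ such that

$$u(s)^\top g(s+t)=\phi(t)\qquad\text{for all }s,t.\tag{11}$$

*Construction of the errors.* Put $\tau_a=a/(d+3)$ for $a=1,\dots,d+2$. Choose smooth functions $\chi_1,\dots,\chi_d$ with compact support in $(0,1)$, such that $\chi_a=1$ near $\tau_a$ and $\chi_a=0$ near the other levels. Take $\eta\in(0,1)$ so small that these neighborhoods contain the intervals of radius $4\eta$ around the levels, and $\eta\sum_a\|\chi_a'\|_\infty\le1/2$. For $S\in\mathbb R^d$ with $\|S\|_\infty\le\eta$,

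$$F_S(t)=t+\sum_{a=1}^dS^{(a)}\chi_a(t),\qquad0\le t\le1,$$

is a distribution function. Its density has variation on $\mathbb R$ bounded uniformly in $S$.

Set $P_0=1$. Given $P_{k-1}$, define

$$\delta_k=\frac{2^{-k}}{dP_{k-1}},\qquad h_k=\frac1{k^2\{1+\sup_{0\le s\le2k}\|u(s)\|_1\}}.$$

Choose $A_k\in(0,1]$ with $A_k\sup_{0\le t\le2k}\|g(t)\|_\infty\le\eta2^{-k}/P_{k-1}$, and put $\ell_k=\delta_kh_kA_k$. Then choose $n_k>P_{k-1}$ with $c_{n_k}<\ell_k/2$, and a prime $P_k\in[kn_k,2kn_k]$.

Let the phases $\vartheta_k$ be independent and uniform on $\{0,\dots,P_k-1\}$. For fixed vectors $W_1,W_2,\dots\in[-1,1]^d$, define

$$S_{k,i}=A_k\,g\Big(\frac{(i+\vartheta_k)\bmod P_k}{n_k}\Big),\qquad\lambda_k=\sum_{j\le k}\delta_jW_j,$$

$$S_i=\sum_kS_{k,i},\qquad\mu_i=\sum_k\lambda_k^\top S_{k,i}.$$

We have $\|\lambda_k\|_1\le1$, $\|S_i\|_\infty\le\eta$ and $|\mu_i|\le\eta$. Finally, put

$$\epsilon_i=\mu_i+F_{S_i}^{-1}(\zeta_i),$$

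where the $\zeta_i$ are independent uniform variables, independent of the phases.

A product of cyclic rotations with distinct prime periods is ergodic, and so is its product with an i.i.d. shift. The errors are a bounded factor of this system. They are therefore stationary and ergodic for every choice of $(W_k)$.

(i) Condition on the phases, and use bars for averages over $i\le n$. Put $S_i^{(a)}=0$ for $a>d$. For $|t-\tau_a|\le3\eta$, the empirical distribution function at $t$ has conditional mean $t-\bar\mu+\bar S^{(a)}$ and conditional variance at most $1/n$. Apply Chebyshev's inequality at the points $\tau_a+\bar\mu-\bar S^{(a)}\pm Cn^{-1/2}$ to obtain

$$q_{\tau_a}=\tau_a+\bar\mu-\bar S^{(a)}+O_p(n^{-1/2}).$$

Let $\lambda=\lim_k\lambda_k$. Then

$$T:=q_{\tau_{d+1}}-\sum_{a=1}^d\lambda^{(a)}(q_{\tau_{d+1}}-q_{\tau_a})=\text{constant}+\sum_k(\lambda_k-\lambda)^\top\bar S_k+O_p(n^{-1/2}).$$

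Periodicity gives $\|\bar S_k-\mathbb E\bar S_k\|_\infty\le2^{1-k}P_k/n$, while $\|\lambda_k-\lambda\|_1\le1/P_k$. The series therefore differs from its mean, which does not depend on $n$, by at most $2/n$. Thus $T$ and $T'=T+q_{\tau_{d+2}}-q_{\tau_{d+1}}$ satisfy (4) with $a_n=n^{-1/2}$. Their limits differ by $1/(d+3)$.

(ii) Put $\beta=\omega b_0$. Give $\omega$ and the $W_k$ independent uniform priors on $[0,1]$ and $[-1,1]^d$. We show that the prior average of

$$\pi_k=\mathbb P\big(|b_0^\top\tilde\beta_{n_k}-\omega|\le c_{n_k}\ \big|\ \omega,W_1,W_2,\dots\big)$$

tends to zero.

First delete all terms with index $j>k$ from $S_i$ and $\mu_i$. Each changes by at most $2^{-k}/n_k$. Given the phases, the observations are independent, and their densities change by at most $C2^{-k}/n_k$ in $L^1$. The law of the sample of size $n_k$ thus changes by at most $C2^{-k}$ in total variation.

In the truncated model, condition on the phases and on $W_1,\dots,W_{k-1}$. With probability at least $1-1/k$, we have $\vartheta_k+n_k<P_k$. In that case

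$$S_{k,i}=A_k\,g(s+i/n_k)\quad\text{for }1\le i\le n_k,\qquad s=\vartheta_k/n_k.$$

By (11), adding $h_ku(s)$ to $W_k$ adds $\ell_k\phi(i/n_k)$ to $\epsilon_i$. Moreover,

$$\frac{y_i}{x(i/n_k)^\top\gamma}=\omega\phi(i/n_k)+\epsilon_i.$$

The conditional law of the data is defined for all real values of $(\omega,W_k)$, and it is invariant under

$$(\omega,W_k)\longmapsto(\omega-\ell_k,\ W_k+h_ku(s)).$$

Apply this translation $j$ times to the prior, for $j=0,\dots,k-1$. Each translated prior is within $kh_k\{1+\|u(s)\|_1\}\le1/k$ of the original in total variation. By invariance, the probability of success under the $j$-th translated prior equals the probability, under the original prior, that

$$|b_0^\top\tilde\beta_{n_k}-\omega+j\ell_k|\le c_{n_k}.$$

These $k$ events are disjoint, so one of them has probability at most $1/k$. The probability of success under the original prior is hence at most $2/k$.

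Altogether, the prior average of $\pi_k$ is at most $3/k+C2^{-k}$. By Fatou's lemma, $\liminf_k\pi_k=0$ for almost every $(\omega,W_1,W_2,\dots)$. Any such choice satisfies (ii). $\square$

Theorems 4 and 5 give the announced characterization. Under (A1), an estimator of $\theta$ that attains every combination rate, for every $\theta\in V\times\Gamma$ and every stationary error process, exists if and only if (A3) holds.

## 4 Root-$n$ estimation under long memory

### 4.1 Memory of finite rank

We now show that the combination rate can be much faster than the rate of a single quantile. Let $F_n$ be the empirical distribution function of the errors. The next condition is a form of the reduction principle of Dehling and Taqqu (1989), stated without a Gaussian structure.

(A4) On an open interval $I$, $F$ is infinitely differentiable with density $f>0$. There are an infinitely differentiable $J:I\to\mathbb R^d$ and random vectors $U_n=O_p(n^{-\alpha})$, with $0<\alpha\le1/2$, such that $R_n=F_n-F-U_n^\top J$ satisfies

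$$n\,\mathbb ER_n(u)^2\le C,\qquad n\,\mathbb E\{R_n(u)-R_n(u')\}^2\le C|F(u)-F(u')|\qquad(u,u'\in I).$$

(A5) The function $(a+bu)f(u)$ is a linear combination of the components of $J$ on $I$ only if $a=b=0$.

Assumption (A4) confines the slow fluctuations of $F_n$ to finitely many directions. Assumption (A5) says that no combination of these directions is a change of location or scale.

**Theorem 6.** *Under (A2), (A4) and (A5), the errors have combination rate $n^{-1/2}$. Linear combinations of at most $d+2$ sample quantiles already attain $n^{-1/2}+n^{-2\alpha}$. If (A1) and (A3) also hold, Theorem 4 applies with $a_n=n^{-1/2}$, without knowledge of $\alpha$, $d$, $J$ or $F$.*

*Proof.* After a linear change of $U_n$, which may reduce $d$, we may assume that the components of $J$ are linearly independent. By (A5), the $K=d+2$ functions $1,u,J_1/f,\dots,J_d/f$ are then linearly independent on $I$. Choose $\xi_1<\dots<\xi_K$ in $I$ at which their evaluation matrix is nonsingular. By continuity, we may take the levels $\tau_k=F(\xi_k)$ to be rational.

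For $U$ near zero, the implicit function theorem gives a smooth solution $Q_k(U)$ of

$$F(Q_k)+U^\top J(Q_k)=\tau_k,$$

with $Q_k(0)=\xi_k$ and $\nabla Q_k(0)=-J(\xi_k)/f(\xi_k)$. We first show that

$$q_{\tau_k}(\epsilon_1,\dots,\epsilon_n)=Q_k(U_n)+O_p(n^{-1/2}).\tag{12}$$

We use the following inequality of Serfling (1970). If $\mathbb E(\sum_{a<i\le b}Y_i)^2\le\sum_{a<i\le b}g_i$ for all $0\le a<b\le N$, with $g_i\ge0$, then

$$\mathbb E\max_{b\le N}\Big(\sum_{i\le b}Y_i\Big)^2\le(\log_22N)^2\sum_{i\le N}g_i.$$

Apply it to the increments of $R_n$ on a grid of mesh $1/n$ that contains $\xi_k$ and covers $[\xi_k-n^{-\alpha/2},\xi_k+n^{-\alpha/2}]$. The maximum of $|R_n(u)-R_n(\xi_k)|$ over the grid is $O_p(n^{-1/2-\alpha/4}\log n)$. Between grid points, monotonicity of $F_n$ and smoothness of $F$ and $J$ add only $O_p(n^{-1})$. Hence $\sup|R_n|=O_p(n^{-1/2})$ on the interval.

With probability tending to one, $Q_k(U_n)$ lies in the middle half of the interval, and $F+U_n^\top J$ has derivative at least $f(\xi_k)/2$ throughout it. This proves (12).

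If $d=0$, the two quantiles in (12) already give (4). Otherwise, define

$$s(U)=\Big(\frac{Q_k(U)-Q_1(U)}{Q_K(U)-Q_1(U)}\Big)_{k=2}^{K-1}\in\mathbb R^d.$$

Suppose that its derivative at zero vanishes in a direction $h$. Then $h^\top\nabla Q_k(0)$ is an affine function of $\xi_k$, and nonsingularity of the evaluation matrix forces $h=0$. Thus $s$ is a local diffeomorphism. For any $v\in\mathbb R$ there is consequently a smooth function $G_v$ such that

$$Q_1(U)+\{Q_K(U)-Q_1(U)\}\,G_v\{s(U)\}=v$$

for all $U$ near zero.

Let $P$ be the Taylor polynomial of $G_v$ of degree $r$ at $s(0)$, and put

$$T=q_{\tau_1}+(q_{\tau_K}-q_{\tau_1})\,P(s_2,\dots,s_{K-1}).$$

This is a combination of the statistics (3), with the weight of $q_{\tau_1}$ chosen to make the weights sum to one. Its Lipschitz property, (12) and Taylor's theorem give

$$T=v+O_p\big(n^{-1/2}+n^{-(r+1)\alpha}\big).$$

For $r=1$, $T$ is linear in the sample quantiles. For $(r+1)\alpha\ge1/2$, its error is $O_p(n^{-1/2})$. Taking two values of $v$ gives (4). $\square$

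### 4.2 Examples

**Regime switching.** Let $(m_i)$ be a stationary process on $\{1,\dots,d\}$ with state probabilities $\pi_s>0$. Suppose that its occupation frequencies converge to these probabilities at some polynomial rate, however slow. No Markov property is required. Given this process, let the errors be independent with distributions $F_{m_i}$, where the $F_s=N(\mu_s,\sigma_s^2)$ are distinct.

Take $J=(F_1,\dots,F_d)^\top$, and let $U_n$ be the vector of centered occupation frequencies. Then $R_n(u)$ is an average of conditionally independent centered indicators, which gives (A4). To check (A5), differentiate a supposed identity $(a+bu)f(u)=\sum_sc_sF_s(u)$. This gives

$$\sum_s\Big[\pi_s\Big\{b-\frac{(a+bu)(u-\mu_s)}{\sigma_s^2}\Big\}-c_s\Big]F_s'(u)=0.$$

Distinct normal densities are linearly independent over the polynomials, as a comparison of their tails shows. Every bracket must vanish, so $a=b=0$. Theorem 6 therefore covers all such processes.

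**Gaussian copula.** Let $\epsilon_i=F^{-1}\{\Phi(\eta_i)\}$, where $(\eta_i)$ is stationary standard Gaussian and its correlation at lag $k$ is $O(k^{-\nu})$ for some $\nu\in(0,1)$. Suppose that $F$ has a smooth positive density on the interior $I$ of its support. Write $\zeta=\Phi^{-1}\{F(u)\}$ and $\varphi=\Phi'$, and let $H_l$ be the Hermite polynomials. Choose $d$ with $(d+1)\nu>1$, and put

$$U_{n,l}=\frac1n\sum_{i=1}^nH_l(\eta_i),\qquad J_l(u)=-\frac{\varphi(\zeta)H_{l-1}(\zeta)}{l!},\qquad l=1,\dots,d.$$

The summands of $R_n(u)$, and of its increments, contain only Hermite terms of order above $d$. Their covariance at lag $k$ is at most their variance times $Ck^{-(d+1)\nu}$ in absolute value. This is summable, so (A4) holds with $\alpha=\nu/2$.

Assumption (A5) holds if $(a+bu)f(u)/\varphi(\zeta)$ is not a polynomial in $\zeta$ for any $(a,b)\ne(0,0)$. As $\zeta\to-\infty$, we have $\varphi(\zeta)\sim|\zeta|F(u)$. For every $t$ or gamma distribution, $|u|f(u)/F(u)$ tends to a positive constant in the lower tail. The ratio is therefore asymptotic to a positive multiple of $(a+bu)/(|u||\zeta|)$.

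For a $t$ distribution this tends to zero. For a gamma distribution it tends to zero if $a=0$, and it grows faster than every power of $|\zeta|$ otherwise. A nonzero polynomial does neither, so (A5) holds. This covers the three non-normal marginals in the simulations of Kim and Jung. The assumption fails for normal and lognormal marginals.

For example, suppose that the correlation is asymptotic to $ck^{-0.2}$ with $c>0$ and that the marginal is $t(5)$. A single sample quantile then has error of order $n^{-0.1}$. For any design satisfying (A1) and (A3), $\hat\beta$ and $\hat\gamma$ have error $O_p(n^{-1/2})$, and so does every contrast of $\hat\beta_\tau$ orthogonal to $\gamma$.

## 5 Conclusion

Under serial dependence, combining quantiles can improve the rate of convergence. In the trend model (1) under (A1), condition (A3) determines whether this improvement can be obtained for all stationary errors at once. The condition involves the covariates divided by the scale function, and for polynomial trends it can hold only under heteroscedasticity.

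The results have several limitations. The thresholds $\kappa_m$ protect against every stationary process and can be very small, particularly for smooth designs close to homoscedasticity. Computing $\hat\theta$ requires a nonconvex search. We therefore make no claim about efficiency constants or performance in moderate samples. The benchmark consists of combinations at rational levels, rather than all estimators that know the error law. For a specified level, the sample-quantile error in the direction of $\gamma$ remains and may dominate.

Further work could seek sharp thresholds for particular designs and extend the characterization to spatial data and to covariates that vary on several time scales.

## References

Anselone PM, Korevaar J (1964) Translation invariant subspaces of finite dimension. Proceedings of the American Mathematical Society 15:747–752

Bai S, Taqqu MS (2018) How the instability of ranks under long memory affects large-sample inference. Statistical Science 33:96–116

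Beran J (1991) M estimators of location for Gaussian and related processes with slowly decaying serial correlations. Journal of the American Statistical Association 86:704–708

Betken A, Wendler M (2022) Rank-based change-point analysis for long-range dependent time series. Bernoulli 28:2209–2233

Dahlhaus R (1995) Efficient location and regression estimation for long range dependent regression models. The Annals of Statistics 23:1029–1047

Dehling H, Taqqu MS (1989) The empirical process of some long-range dependent sequences with an application to U-statistics. The Annals of Statistics 17:1767–1783

Harris KD (2020) A shift test for independence in generic time series. arXiv:2012.06862

Kim S, Jung Y (n.d.) Enhancing quantile estimation via quantile combination under heteroscedasticity. Manuscript, Korea University

Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50

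Koenker R, Zhao Q (1994) L-estimation for linear heteroscedastic models. Journal of Nonparametric Statistics 3:223–235

Koul HL, Mukherjee K (1994) Regression quantiles and related processes under long range dependent errors. Journal of Multivariate Analysis 51:318–337

Portnoy S, Koenker R (1989) Adaptive L-estimation for linear models. The Annals of Statistics 17:362–381

Pötscher BM, Preinerstorfer D (2018) Controlling the size of autocorrelation robust tests. Journal of Econometrics 207:406–431

Serfling RJ (1970) Moment inequalities for the maximum cumulative sum. The Annals of Mathematical Statistics 41:1227–1234

Xu Z, Zhao Z (2022) Efficient estimation for models with nonlinear heteroscedasticity. Journal of Business & Economic Statistics 40:1498–1508

Yuan AE, Shou W (2024) A rigorous and versatile statistical test for correlations between stationary time series. PLoS Biology 22:e3002758

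Zhao Z, Xiao Z (2014) Efficient regressions via optimally combining quantile information. Econometric Theory 30:1272–1314

Zou H, Yuan M (2008) Composite quantile regression and the oracle model selection theory. The Annals of Statistics 36:1108–1126
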